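# ON CHOOSING THE MARGIN BY CROSS-VALIDATION

Claude

*Autonomous unpublished manuscript*

Let $n$ labelled examples be observed on the unit interval. Maximizing the number of examples with margin at least $\theta$, over the functions of total variation at most 2, amounts to empirical risk minimization with $\lfloor 1/\theta\rfloor$ thresholds. We ask which margin is chosen by $V$-fold cross-validation. Suppose that the conditional probability of a positive label crosses $1/2$ once, with positive slope. We prove that, up to logarithmic factors, cross-validation selects $\min(V^{1/2},n^{1/4})$ thresholds, and that the selected rule has excess risk $\min(V^{1/3}n^{-2/3},n^{-1/2})$. Thus more folds make the rule polynomially worse, and leave-one-out loses the rate $n^{-2/3}$ of a single threshold. We also find the exponents for flatter crossings. Finally, we prove an oracle inequality for leave-one-out that needs no condition on the labels. Its remainder is $n^{-1/3}$ up to logarithmic factors, and this exponent cannot be improved.

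## 1. Introduction

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent examples with the distribution $P$ of $(X,Y)\in[0,1]\times\{-1,1\}$. We assume that the distribution $G$ of $X$ is continuous. Write $F_0(x)=P(Y=1\mid X=x)$ and $\eta=2F_0-1$, and let $f_*=2\,\mathrm{1}\{\eta>0\}-1$ be Bayes rule. A classifier $h$ has prediction error $L(h)$, empirical error $L_n(h)$, and excess risk

$$R(h)=L(h)-L(f_*)=\int_{\{h\ne f_*\}}|\eta|\,dG .$$

Let $\mathcal H_K$ consist of the right-continuous classifiers with at most $K$ jumps, or thresholds. Mohammadi and van de Geer (2003) obtained two results on such rules. First, at a regular crossing, the empirically best single threshold has excess risk of order $n^{-2/3}$. Second, maximizing the number of examples with $Y_if(X_i)\ge\theta$, over $f\colon[0,1]\to[-1,1]$ of total variation at most 2, is equivalent to minimizing $L_n$ over $\mathcal H_K$ with $K=\lfloor1/\theta\rfloor$. They suggested letting the data choose $\theta$ by means of a penalty. Our question is whether the rate $n^{-2/3}$ survives when $\theta$ is chosen by cross-validation.

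Define $\hat h_K$ as the minimizer of $L_n$ over $\mathcal H_K$ with thresholds at observed instances. Ties are broken by taking the smallest sum of thresholds. Split $\{1,\ldots,n\}$ into $V$ fixed folds $\mathcal I_1,\ldots,\mathcal I_V$, whose sizes $n_v$ differ by at most one. Let $\hat h_K^{(v)}$ be the same rule computed without fold $v$, and put

$$\mathrm{CV}(K)=\frac1n\sum_{v=1}^V\sum_{i\in\mathcal I_v}\mathrm 1\{\hat h^{(v)}_K(X_i)\ne Y_i\},\qquad \hat K\in\arg\min_{1\le K\le n}\mathrm{CV}(K).$$

The selected margin is $1/\hat K$, and $V=n$ is leave-one-out. The rule $\hat h_K^{(v)}$ makes no more errors than $\hat h_K$ outside fold $v$, and no fewer in total. It therefore makes at least as many on fold $v$, so that

$$\mathrm{CV}(K)\ge L_n(\hat h_K).\tag{1.1}$$

Earlier theory is largely favourable to cross-validation (see Arlot and Celisse, 2010). Leave-one-out is asymptotically optimal for many linear estimators (Li, 1987). In least squares density estimation, the choice of $V$ affects constants (Arlot and Lerasle, 2016). For the classes $\mathcal H_K$, Kearns, Mansour, Ng and Ron (1997) analysed selection with a single hold-out set, a method that also adapts to fast rates (Massart, 2007). The leave-one-out bounds of Kearns and Ron (1999) are of order roughly $\sqrt{K/n}$, which does not control a selection among all $K\le n$.

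There are also warnings. Breiman (1996) found in simulations that leave-one-out tunes unstable procedures poorly. Lecué and Mitchell (2012) constructed algorithms for which cross-validation is suboptimal, and Pein and Shah (2025) found failures caused by large jumps in change-point regression. Closest to our work are Nachum, Urbanke and Weinberger (2025, 2026). They show that $V$-fold cross-validation estimates the risk of the majority rule with mean squared error of order $\sqrt V/n$, because of rare near-ties. Near-ties drive our results too. We determine their effect on the *selected* rule, with matching upper and lower exponents, for a fixed distribution and every $V$.

Section 2 states the rates. Section 3 explains them by separating small from large $K$. Section 4 gives the oracle inequality, and Section 5 concludes. All proofs are collected in the appendix.

We write $u\lesssim u'$ if $u\le(\log n)^Cu'$ for a constant $C$ and large $n$, and $u\approx u'$ if this holds in both directions. Let $\ell=(\log n)^3$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $Ce^{-c\ell}$. Constants may depend on $P$, except in Theorems 3.1 and 4.1, where they are absolute.

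## 2. The selected margin

**Condition 2.1.** There are $\gamma\ge1$, constants $0<c_0\le C_0$, and a point $a_0$ with $0<G(a_0)<1$, such that for all $x$,

$$c_0|G(x)-G(a_0)|^\gamma\le \eta(x)\,\mathrm{sign}(x-a_0)\le C_0|G(x)-G(a_0)|^\gamma .$$

We use the notation

$$\lambda_K=(n/K)^{\gamma/(2\gamma+1)},\qquad \Gamma_K=n\big(L_n(f_*)-L_n(\hat h_K)\big),\qquad D_K=\{\hat h_K\neq f_*\}.$$

Thus $\Gamma_K$ is the number of errors that $\hat h_K$ saves in the sample, compared with Bayes rule. The first lemma gives the cost of superfluous thresholds. Its upper bounds are of a familiar kind (see Massart and Nédélec, 2006).

**Lemma 2.1.** *Assume Condition 2.1. Then w.o.p., for all $1\le K\le n$,*

$$\Gamma_K\lesssim K\lambda_K,\qquad nR(\hat h_K)\lesssim K\lambda_K,\qquad nG(D_K)\lesssim K\lambda_K^2 .$$

*Moreover, w.o.p., $\Gamma_K\ge cK\lambda_K$ and $nR(\hat h_K)\gtrsim K\lambda_K$ for all $\ell\le K\le n$.*

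Let $K_*=n^{\gamma/(3\gamma+1)}$, which solves $\lambda_K=K$, and put

$$\kappa=\min(\sqrt V,K_*).$$

**Theorem 2.1.** *Assume Condition 2.1, and let $V=V_n$ be any sequence with $2\le V\le n$. With probability tending to one,*

$$\hat K\approx\kappa,\qquad R(\hat h_{\hat K})\approx(\kappa/n)^{(\gamma+1)/(2\gamma+1)} .\tag{2.1}$$

*In particular, leave-one-out gives $R(\hat h_{\hat K})\approx n^{-(\gamma+1)/(3\gamma+1)}$.*

The case $\gamma=1$ answers our question.

**Corollary 2.1.** *Suppose that $F_0-\frac12$ has the sign of $x-a_0$ and is bounded away from zero outside each neighbourhood of $a_0\in(0,1)$. Suppose also that $F_0$ and $G$ have positive derivatives at $a_0$. Then, with probability tending to one,*

$$\hat K\approx\min(V^{1/2},n^{1/4}),\qquad R(\hat h_{\hat K})\approx\min(V^{1/3}n^{-2/3},\,n^{-1/2}).$$

So a fixed number of folds preserves the exponent $2/3$, whereas any polynomially growing number of folds destroys it. For $\gamma>1$, leave-one-out does not even attain $n^{-1/2}$, although Bayes rule lies in the smallest class.

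## 3. Few and many thresholds

Here is an informal explanation. The rule $\hat h_K$ fits about $K$ spurious segments. Each contains about $\lambda_K^2$ examples and saves about $\lambda_K$ errors. Removing a fold changes a segment substantially only if there is a near-tie, which has probability about $1/\min(\sqrt V,\lambda_K)$. These rare events supply the correction that makes cross-validation nearly unbiased. When $K\ll\kappa$, typically none of them occurs, and cross-validation rewards overfitting just as the empirical error does.

The next two lemmas make the transition precise.

**Lemma 3.1.** *Assume Condition 2.1 and $V\ge(\log n)^{A_0}$, with $A_0$ a large enough constant. With probability tending to one,*

$$n\big(L_n(f_*)-\mathrm{CV}(\hat K)\big)\gtrsim\kappa\lambda_\kappa .$$

**Lemma 3.2.** *Under the same assumptions there is a constant $A$ such that, with probability tending to one, $\mathrm{CV}(K)>L_n(f_*)$ for all $K\ge\kappa(\log n)^A$.*

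For large $K$, Lemma 3.2 rests on the following inequality, which does not need Condition 2.1. It says that leave-one-out cannot be very optimistic once additional thresholds save few errors.

**Theorem 3.1.** *Let $V=n$. The following holds w.o.p., simultaneously for all integers $12\le K\le n$ and $2\le\Lambda\le n$ with*

$$\Lambda\ge1+4(\Gamma_K-\Gamma_{\lfloor K/2\rfloor})/K .\tag{3.1}$$

*If $D_K$ is covered by at most $K+1$ intervals of total $G$-measure $d$, then*

$$n\big(\mathrm{CV}(K)-L_n(f_*)\big)\ge nR(\hat h_K)-(\log n)^C\Big(\sqrt{K\Lambda^3+nd\Lambda}+\Lambda^2\Big).\tag{3.2}$$

## 4. An oracle inequality for leave-one-out

Taking $d=1$ in Theorem 3.1 leads to a bound for arbitrary $F_0$.

**Theorem 4.1.** *Let $V=n\ge3$. There is an absolute constant $C$ such that, for every $P$ with $G$ continuous,*

$$\mathbf E L(\hat h_{\hat K})\le\min_{1\le K\le n}\Big\{\inf_{h\in\mathcal H_K}L(h)+C\sqrt{K/n}\Big\}+C\,\frac{(\log n)^C}{n^{1/3}} .\tag{4.1}$$

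*The exponent $1/3$ cannot be increased, even if $G$ is uniform, $F_0$ is a polynomial distribution function, and $C$ may depend on $P$.*

## 5. Conclusion

Cross-validation selects a margin of order $\max(V^{-1/2},n^{-1/4})$ at a regular crossing, up to logarithmic factors. It stops adding thresholds only when there are enough of them for near-ties to occur. Over all distributions with continuous $G$, the price of choosing the margin by leave-one-out has exponent $1/3$.

We have not determined the powers of $\log n$, and (4.1) is proved only for leave-one-out. Our upper bounds use the stated rule for breaking ties. Lemma 3.1, and hence the lower bound on $\hat K$, holds for any choice of empirical risk minimizers.

## APPENDIX

## Proofs

**Preliminaries.** Transforming by $G$, we take $X$ uniform and write $|\cdot|$ for length. The tie-breaking sum still refers to the original instances. Almost surely, these and the number 1 are linearly independent over $\mathbb Q$.

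We use union bounds over polynomially many events without comment. A Poisson process with intensity $nP$ has exactly $n$ points with probability at least $c/\sqrt n$. Hence an event that holds w.o.p. for this process also holds w.o.p. for the sample.

Put $\nu(B)=\sum_{X_i\in B}Y_if_*(X_i)-n\int_B|\eta|$. Bernstein's inequality, with endpoints rounded to multiples of $1/n$, gives w.o.p.

$$|\nu(I\cap\{f_*=s\})|\le C\big(\sqrt{\ell n|I|}+\ell\big)\quad\text{for all intervals $I$ and } s=\pm1.\tag{A.1}$$

For an integer $2\le\Lambda\le n$, let $m=\lceil\Lambda^2\ell^2\rceil$. An *anchor* is an interval whose label sum has absolute value at least $10\Lambda$. Then w.o.p.,

$$\text{each interval of length } m/(2n), \text{ and each run of $m$ consecutive instances, contains an anchor.}\tag{A.2}$$

Indeed, in the Poisson model the label sum $S$ of a cell of length $200\Lambda^2/n$ satisfies $\mathbf ES^2\ge200\Lambda^2$ and $\mathbf ES^4\le4(\mathbf ES^2)^2$. By the Paley–Zygmund inequality, the cells of a grid are anchors independently, each with probability at least $c$. An interval of length $m/(2n)$ contains at least $\ell$ cells and, w.o.p., fewer than $m$ instances.

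*Proof of Lemma 2.1.* Write $\lambda=\lambda_K$. The set $D_K$ consists of at most $K+1$ intervals, so (A.1) gives

$$\Gamma_K+nR(\hat h_K)=-\nu(D_K)\le C\big(\sqrt{\ell Kn|D_K|}+\ell K\big).\tag{A.3}$$

Since $\Gamma_K\ge0$ and $R(\hat h_K)\ge c|D_K|^{\gamma+1}$, the three upper bounds follow.

Let $K\ge\ell$. Place $\lfloor(K-1)/2\rfloor$ adjacent cells of length $t/n$ just to the right of $a_0$, where $t=c'\lambda^2$ with $c'$ small. In the Poisson model their label sums are independent, with variance $t$ and mean at most $\sqrt t$. If $t$ exceeds a large constant, the central limit theorem shows that each sum is below $-\sqrt t$ with probability at least $c$. Reversing $f_*$ on those cells gives $\Gamma_K\ge cK\lambda$ w.o.p. The remaining $K$ are of order $n$, and are covered by the monotonicity of $\Gamma_K$.

If $\lambda\ge\ell^2$, then (A.3) now gives $n|D_K|\gtrsim K\lambda^2$, and hence $nR(\hat h_K)\gtrsim K\lambda$. If $\lambda<\ell^2$, then $K\gtrsim n$, and $D_K$ contains at least $\Gamma_K-1\ge cK-1$ whole spacings of the sample. By the bounded differences inequality, w.o.p. at most $cK/2$ spacings are shorter than $cK/(4n^2)$. So $|D_K|\gtrsim1$, which suffices. □

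**Penalized minimizers.** Given a sample in an interval, consider right-continuous classifiers that jump only at its instances. Let $J(h)$ be the number of jumps, and put

$$\Phi(h)=\#\{\text{errors of }h\}+\frac{\text{sum of the thresholds of }h}{n+1}.$$

By linear independence, $\Phi(h)$ determines the set of jumps. For $\tau\ge0$, let $h_{\tau,\beta}$ minimize $\Phi+\tau J$ among the classifiers with end values $\beta\in\{-1,1\}^2$. In case of a tie, take the fewest jumps.

**Lemma A.1.**

(i) *Suppose that two such minimizers have the same penalty and agree at two common instances, between which their samples coincide. Then they agree in between.*

(ii) *Suppose that two such minimizers have penalties at most $\Lambda$, and that their samples coincide on an interval $I$ containing the last instance of neither. If the label sum of $I$ exceeds $4(\Lambda+1)$ in absolute value, they agree at some instance in $I$.*

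(iii) *Changing $\beta$ and deleting at most one example changes $J(h_{\tau,\beta})$ by at most 7.*

(iv) *For $\sigma<\tau$, the set $\{h_{\sigma,\beta}\ne h_{\tau,\beta}\}$ consists of at most $J(h_{\sigma,\beta})-J(h_{\tau,\beta})$ intervals.*

(v) *We have $\hat h_K=h_{\tau,\beta}$ for some $\beta$ and $\tau$, where $\tau=0$ or $J(\hat h_K)\ge K-1$. If $K\ge12$, then $\tau\le4(\Gamma_K-\Gamma_{\lfloor K/2\rfloor}+2)/K$.*

*Proof.* (i) Exchange the parts between the two instances. Neither classifier can improve, so the parts have the same penalized cost and the same number of jumps. They therefore have the same jumps.

(ii) Otherwise one of the two errs on at least half of the examples in $I$. Giving these examples their majority label saves more than $2(\Lambda+1)$ errors and adds at most two jumps.

(iii) By (i), on each side of the deleted instance the instances of agreement are consecutive. So agreement starts or stops at most four times. Apart from these places, the jumps can differ only at the first instance, the deleted one, and its successor.

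(iv) Take a maximal interval of disagreement. Let $\Delta\Phi$ and $\Delta J$ be the changes caused by replacing $h_{\tau,\beta}$ with $h_{\sigma,\beta}$ there. Optimality gives $\Delta\Phi+\sigma\Delta J\le0\le\Delta\Phi+\tau\Delta J$. Since $\Delta\Phi\ne0$, this forces $\Delta J\ge1$. Now sum over the intervals.

(v) Let $\hat h_K$ have $k$ jumps and end values $\beta$. For $j\equiv k\pmod2$, let $\varphi(j)$ be the minimum of $\Phi$ subject to these end values and $J\le j$. Then $\varphi(k)=\Phi(\hat h_K)$. We claim that

$$\varphi(j-2)+\varphi(j+2)\ge2\varphi(j).$$

Let $g$ and $g'$ attain $\varphi(j-2)$ and $\varphi(j+2)$. The claim is clear if $J(g')\le j$. Otherwise there is an instance up to which $g'$ has made exactly two more jumps than $g$. They agree there, and exchanging their tails gives two classifiers with at most $j$ jumps each and the same total $\Phi$. This proves the claim.

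At $j=k$ the inequality is strict, since equality would force each of the $k$ jumps of $\hat h_K$ to be a jump of $g$. Hence $\hat h_K=h_{\tau,\beta}$ with $\tau=(\varphi(k)-\varphi(k+2))/2$. This value is zero if $k\le K-2$.

Finally, $\hat h_{\lfloor K/2\rfloor}$ can be given end values $\beta$ at the cost of two jumps and one error. If $k\ge K-1$, comparison with this classifier yields $\tau(K/2-3)\le\Gamma_K-\Gamma_{\lfloor K/2\rfloor}+2$. □

*Proof of Theorem 3.1.* Fix $\Lambda$. The result is trivial if $m>n/3$. Otherwise divide $[0,1]$ into equal blocks $B_b$ of length between $m/n$ and $2m/n$. Then w.o.p. each block contains an anchor and at most $4m$ instances.

*Local rules.* For a block other than the first and last, and $0\le\sigma\le\Lambda$, let $g_{b,\sigma}$ be the penalized minimizer for the examples in $B_{b-1}\cup B_b\cup B_{b+1}$, with end values $(-1,-1)$. A superscript $(i)$ indicates that example $i$ is deleted.

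An anchor still has a large enough sum for Lemma A.1(ii) after losing two examples. So, by (i) and (ii), for all $\beta$, $\sigma$ and $i$,

$$h_{\sigma,\beta}=g_{b,\sigma}\quad\text{and}\quad h^{(i)}_{\sigma,\beta}=g^{(i)}_{b,\sigma}\quad\text{on }B_b .\tag{A.4}$$

Define

$$Z_b(\sigma)=\sum_{X_i\in B_b}Y_if_*(X_i)\,\mathrm 1\{g^{(i)}_{b,\sigma}(X_i)\ne f_*(X_i)\}-n\int_{B_b}|\eta|\,\mathrm 1\{g_{b,\sigma}\ne f_*\},$$

with $Z_b(\sigma)=0$ for the two end blocks. For a closed interval $\mathcal T\subset[0,\Lambda]$, let $W(\mathcal T)$ count the interior blocks for which the restriction of $g_{b,\sigma}$ to $B_b$ varies with $\sigma\in\mathcal T$. Let $U(\mathcal T)$ count the instances $X_i\in B_b$, over all interior blocks, for which $g^{(i)}_{b,\sigma}(X_i)$ varies with $\sigma\in\mathcal T$.

*Concentration.* In this step, expectations refer to the Poisson process $\Pi$. The Mecke formula (Last and Penrose, 2018) states that $\mathbf E\sum_{z\in\Pi}\psi(z,\Pi\setminus z)=n\mathbf E\int\psi(z,\Pi)\,dP(z)$. It gives

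$$\mathbf EZ_b(\sigma)=0,\qquad \mathbf EU(\mathcal T)\le2m\,\mathbf EW(\mathcal T).\tag{A.5}$$

The function $\sigma\mapsto\sum_b\mathbf EJ(g_{b,\sigma})$ is nonincreasing and at most $3n$. It is continuous, because a fixed $\sigma$ almost surely produces no tie. By Lemma A.1(iv), $g_{b,\sigma}$ changes only when its number of jumps drops. So there is a deterministic grid of $O(n)$ points in $[0,\Lambda]$, including the endpoints, whose cells all have $\mathbf EW\le1$.

Suppose that $\zeta_b\ge0$ depends only on three consecutive blocks and is at most $C(m+\#\{X_i\in B_b\})$. Truncation and Bernstein's inequality, applied to each residue class of $b$ modulo 3, show that w.o.p.

$$\Big|\big(\textstyle\sum_b\zeta_b\big)^{1/2}-\big(\mathbf E\sum_b\zeta_b\big)^{1/2}\Big|\le C\sqrt{m\ell}.\tag{A.6}$$

Apply this to $mW$ and $U$ on all intervals with grid endpoints. For any $\mathcal T$, the largest grid interval inside it (possibly empty) and the smallest grid interval $\overline{\mathcal T}$ containing it differ in $\mathbf EW$ by at most 2. With (A.5), we obtain w.o.p., for all $\mathcal T$,

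$$W(\mathcal T)\le32\quad\Longrightarrow\quad mW(\overline{\mathcal T})+U(\overline{\mathcal T})\le Cm\ell .\tag{A.7}$$

Next apply (A.6) to the positive and negative parts of $Z_b(\sigma)$, which have equal means. This gives w.o.p., for all grid points $\sigma$,

$$\sum_bZ_b(\sigma)\ge-C\Big(m\ell\sum_bZ_b(\sigma)^-\Big)^{1/2}.\tag{A.8}$$

Both (A.7) and (A.8) transfer to the sample of size $n$.

*Return to $K$ thresholds.* By Lemma A.1(v) and (3.1), $\hat h_K=h_{\tau,\beta}$ and $\hat h^{(i)}_K=h^{(i)}_{\tau_i,\beta_i}$, with all penalties in $[0,\Lambda]$. Let $\mathcal T$ be the interval spanned by these penalties.

If $\tau_i>\tau$, then (iii) and (v) give $J(h_{\tau_i,\beta})\ge K-8$. If $\tau_i<\tau$, they give $J(h_{\tau,\beta})\ge K-1$ and $J(h_{\tau_i,\beta})\le K+7$. So $J(h_{\sigma,\beta})$ varies by at most 16 on $\mathcal T$. By (iv), the successive changes of $h_{\sigma,\beta}$ involve at most 16 intervals in total. By (ii), each of these meets at most two blocks. Hence $W(\mathcal T)\le32$.

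Define $Z_b$, for every block, by the formula for $Z_b(\sigma)$ with $\hat h_K^{(i)}$ and $\hat h_K$ in place of the local rules. Then

$$\sum_bZ_b=n\big(\mathrm{CV}(K)-L_n(f_*)-R(\hat h_K)\big).$$

For an endpoint $\sigma$ of $\overline{\mathcal T}$, (A.4) and (A.7) give $\sum_b|Z_b-Z_b(\sigma)|\le Cm\ell$. Thus (A.8) yields

$$\sum_bZ_b\ge-C\Big(m\ell\sum_bZ_b^-\Big)^{1/2}-Cm\ell .$$

The argument for (1.1) applies to each example separately, so $Z_b\ge\nu(D_K\cap B_b)$. Cut the intervals covering $D_K$ at the block boundaries and at the jumps of $\hat h_K$. This produces $r\le C(K+nd/m)$ pieces. By (A.1) and the Cauchy–Schwarz inequality,

$$\sum_bZ_b^-\lesssim\sqrt{rnd}+r\lesssim K\Lambda+nd/\Lambda .$$

This proves (3.2). □

**Deleting a fold.** Until the proof of Theorem 2.1, assume Condition 2.1 and $V\ge(\log n)^{A_0}$. The constant $A_0$ is chosen last. Given $\ell\le k\le n^{2/5}$ and a large constant $a$, set

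$$\lambda=\lambda_k,\qquad\Lambda=\lceil\lambda(\log n)^a\rceil,\qquad m=\lceil\Lambda^2\ell^2\rceil,$$

and consider penalties with

$$\lambda(\log n)^{-a}\le\tau\le\Lambda/2.\tag{A.9}$$

Let $y_1,\ldots,y_n$ be the labels in the order of the instances. Intervals $I$ now consist of ranks, and $|I|$ is their cardinality. Write $S(I)=\sum_{i\in I}y_i$ and $S_t=y_1+\cdots+y_t$. For $s\in\{-1,1\}^n$ with $J(s)$ sign changes, let

$$Q_\tau(s)=\#\{i:s_i\ne y_i\}+\tau J(s).$$

For a fold containing a fraction $p$ of the sample, define $Q'_\tau$ and $S'(I)$ by omitting its examples and giving the others weight $1/(1-p)$. We allow the empty fold. The ranks of a fold form a uniform random subset, independent of $y$. Bernstein's inequality for sampling without replacement (Hoeffding, 1963) gives w.o.p., for all folds and intervals,

$$|S'(I)-S(I)|+2\le\delta(|I|),\qquad\delta(t):=C\ell\big(\sqrt{t/V}+1\big).$$

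Put $\delta=\delta(m)\lesssim\lambda/\sqrt V+1$. For large $A_0$ we have $\delta\le\tau/10$.

**Lemma A.2.** *The following holds w.o.p. Let $s$ minimize $Q_\tau$, and let $s'$ minimize $Q'_{\tau'}$ to within 2, where $|\tau'-\tau|\le2\delta$. Let $I$ be a maximal interval on which they disagree, and let $j_I$ be the change in $J$ when $s$ is reversed on $I$. Then $|I|<m$, the sequence $s$ has a constant value $s_I$ on $I$, and*

$$s_IS(I)+\tau j_I\ge0,\qquad s_IS(I)+\tau'j_I\le\delta(|I|).\tag{A.10}$$

*Also, $|j_I|\le2$ and $J(s')-J(s)=\sum_Ij_I$.*

*Proof.* The last assertions hold because a reversal affects only the sign changes at the ends of $I$. Let $s^I$ be the reversed sequence, let $s$ have $q$ sign changes inside $I$, and put $t=q+\lfloor|I|/m\rfloor$.

Reversing $s'$ on $I$ improves $Q'_{\tau'}$ by at most 2. Split $I$ into at most $t+1$ pieces of size at most $m$ on which $s$ is constant. Comparing $S$ and $S'$ on these pieces gives

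$$Q_\tau(s^I)-Q_\tau(s)\le(t+1)\delta+4\delta .$$

Let $s^\pm$ equal $\pm1$ on $I$ and $s$ elsewhere. Then $Q_\tau(s^+)+Q_\tau(s^-)=Q_\tau(s)+Q_\tau(s^I)-2q\tau$. The interval $I$ contains $\lfloor|I|/m\rfloor$ disjoint anchors, and reversal on each improves either $s^+$ or $s^-$ by at least $2\tau$. Since $s$ is optimal, $Q_\tau(s^I)-Q_\tau(s)\ge2\tau t$. The two bounds force $t=0$. Then (A.10) follows by reversing $s$ and $s'$ on $I$. □

We need some further facts about $Q_\tau$. Its minimizers are discrete versions of the alternating extrema of Neveu and Pitman (1989), and the following recursion is standard (compare Johnson, 2013). We have

$$M_i:=\min_{s_i=-1}Q_\tau(s)-\min_{s_i=1}Q_\tau(s)=M_i^-+y_i+M_i^+ ,$$

where $M_1^-=0$ and $M^-_{i+1}$ is $M_i^-+y_i$ truncated to $[-\tau,\tau]$. The sequence $M_i^+$ is defined in the same way from the right. An anchor drives all starting values to the same barrier. So by (A.2), starting the recursions at distance $m$ from $i$ does not change $M_i$.

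Let the *window* consist of the ranks of the instances within $w=(\log n)^{a'}\lambda^{-1/\gamma}$ of $a_0$. Note that $n\lambda^{-1/\gamma}=k\lambda^2$. For large $a'$, the following hold w.o.p.

(W1) The window has $\lesssim k\lambda^2$ elements, and $|\eta|\lesssim1/\lambda$ within $3m$ ranks of it.

(W2) There is a deterministic $T_0$, with $\lambda^2\lesssim T_0\le m$, such that $|S(I)|<\tau/2$ whenever $|I|\le T_0$ and $I$ lies within $3m$ ranks of the window.

(W3) Outside the window, $M_i$ has the sign of $f_*$ and $|M_i|\ge\tau/3$.

Here (W1) follows from Condition 2.1 and binomial tail bounds. Given the instances, Hoeffding's inequality bounds all deviations of $S(I)$ from its mean by $C\sqrt{\ell|I|}$, and this gives (W2). It also shows that, to the right of $a_0+w/2$, every interval has $S(I)\ge-C\ell/w^\gamma\ge-\tau/4$. Anchors there are therefore positive, so $M_i^-\ge3\tau/4$ and $M_i^+\ge-\tau/4$ to the right of the window. The left side is symmetric, which proves (W3).

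Finally, a walk with independent $\pm1$ steps, whose means are at most $\mu\ge0$, satisfies

$$\mathbf P(\text{it stays at or above its starting level for $T$ steps})\le2(\mu+T^{-1/2}).\tag{A.11}$$

To see this, couple it with a walk $\tilde S$ whose steps all have mean $\mu$. By the ballot theorem, $\mathbf P(\tilde S_1>0,\ldots,\tilde S_{T+1}>0)=\mathbf E\tilde S_{T+1}^+/(T+1)\le\mu+T^{-1/2}$. Now condition on the first step.

*Proof of Lemma 3.1.* Take $k=\lfloor\kappa/(\log n)^A\rfloor$ with $A$ large. Until the last line, the powers of $\log n$ hidden in $\lesssim$ do not depend on $A$. We have $\lambda\ge\kappa(\log n)^{A/3}$ and $\delta\lesssim\lambda/\kappa$.

*Choice of the number of thresholds.* By Lemma 2.1, $\Gamma_k\ge4c_1k\lambda$ for a constant $c_1>0$. Let $\Gamma(s)$ be the number of errors saved by $s$, compared with $f_*$. For $\tau\in[c_1\lambda,2c_1\lambda]$, each minimizer $s$ of $Q_\tau$ satisfies

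$$\Gamma(s)-\tau J(s)\ge\Gamma_k-\tau k\ge2c_1k\lambda .\tag{A.12}$$

By (W3), $J(s)\ge1$. Since $\tau J(s)\le\Gamma_{J(s)}\lesssim J(s)\lambda_{J(s)}$, we also have $J(s)\lesssim k$.

The concave function $\tau\mapsto\min Q_\tau$ has the integers $J(s)$ as its slopes. It is therefore linear on a subinterval of length $\gtrsim\lambda/k$, which exceeds $4\delta$ for large $A$. So we can choose $\tau$ and $s$ such that $s$ is optimal for all penalties in $[\tau-2\delta,\tau+2\delta]$. Put $K=J(s)$.

Apply Lemma A.2 with $\tau'=\tau$. Our choice of $s$ gives $s_IS(I)+\tau j_I\ge2\delta|j_I|$, so $j_I=0$. Thus, for every fold, the minimizers of $Q'_\tau$ have $K$ sign changes. It follows that the sequence of values of $\hat h_K^{(v)}$ also minimizes $Q'_\tau$. Each interval on which it differs from $s$ lies in a constant run of $s$, has one end at a sign change, and satisfies $0\le s_IS(I)\le\delta(|I|)$.

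For each sign change of $s$ and each of its two sides, consider the intervals $I$ in the adjoining run that start at the sign change and satisfy $|I|<m$ and $s_IS(I)\le\delta(|I|)$. Let $r$ be the largest size of such an interval. Summing over sign changes and sides,

$$n\,\mathrm{CV}(K)\le nL_n(f_*)-\Gamma(s)+\sum r .\tag{A.13}$$

*Counting near-ties.* For dyadic $T\le m$, let $N_T$ count the terms with $T\le r<2T$. By symmetry, consider a run $(j,e]$ on which $s=1$, with a sign change at its left end. Optimality of $s$ implies that $S_t\ge S_j$ on $[j,e]$, that $S_e\ge S_j+\tau$, and that no subinterval of the run has sum below $-2\tau$.

Suppose $T\le r<2T$. Let $j'$ be the first minimizer of $S_t$ on $[j+T,e]$. Then $0\le S_{j'}-S_j\le\min(\delta(2T),\delta)$. If $e>j+m$, an anchor in $(j,j+m]$ is positive and keeps the walk at or above $S_j+2\tau$ for the rest of the run. So in all cases $j'\le j+m$.

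By (W3), $j$ is within one rank of the window. Since $S_e\ge S_{j'}+\tau/2$, (W2) gives $e-j'>T_0$. The preceding run is likewise longer than $T_0$. Hence three events occur:

1. The walk stays at or above $S_j$ for $T_0$ steps to the left of $j$.
2. It stays at or above $S_j$ for $T$ steps to the right of $j$.
3. For some integer $0\le z\le\delta(2T)$, its first visit to $S_j+z$ from time $j+T$ onwards occurs by time $j+m$, and it then stays at or above that level for $T_0$ steps.

These events do not involve $\tau$ or $s$. Condition on the instances, and use (W1), (A.11) and the strong Markov property. For fixed $j$, the three events have joint probability $\lesssim\lambda^{-2}T^{-1/2}\delta(2T)$. Summing over $j$,

$$\mathbf EN_T\lesssim k\big(V^{-1/2}+T^{-1/2}\big),$$

where $N_T$ is set to zero if one of the overwhelming events fails.

So the probability that $N_T>0$ for some $T\ge\kappa^2$ is $\lesssim k/\kappa$, and $\mathbf E\sum_{T<\kappa^2}2TN_T\lesssim k\kappa$. For large $A$, these bounds are $o(1)$ and $o(k\lambda)$. With probability tending to one, (A.12) and (A.13) therefore give $n\,\mathrm{CV}(K)\le nL_n(f_*)-c_1k\lambda$. Finally, $k\lambda\approx\kappa\lambda_\kappa$. □

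**Lemma A.3.** *For $\ell\le K\le n^{2/5}$ and $\lambda=\lambda_K$, w.o.p. for all folds,*

$$nG(\hat h_K\ne\hat h_K^{(v)})\lesssim K\lambda^2/\sqrt V+K\lambda+\lambda^2 .$$

*Proof.* Take $k=K$. By Lemma 2.1, $\Gamma_{K'}\ge2\Gamma_K>0$ for some $K'\approx K$. So there is a $\tau>0$ at which $Q_\tau$ has minimizers $s$ and $\bar s$ with $J(s)\le K<J(\bar s)$. Some interval of disagreement between them has $j_I\in\{1,2\}$ and can be reversed at zero cost, so $2\tau$ is an integer.

Comparing $\bar s$ with $f_*$ gives $\tau(J(\bar s)-1)\le\Gamma_{J(\bar s)}$. Comparing $s$ with $\hat h_{K'}$ gives $\tau K'\ge\Gamma_{K'}-\Gamma_K$. Hence $\tau\approx\lambda$, and (A.9) holds for large $a$.

Fix a fold, possibly empty, and let $h$ be the fit with at most $K$ thresholds to the remaining sample. By Lemmas A.1(v) and 2.1, applied to that sample, $h=h_{\sigma,\beta}$ with $\sigma\le\Lambda$, again for large $a$.

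Let $g_{\tau'}$ minimize $\Phi+(1-p)\tau'J$ on the remaining sample, over all end values and with fewest jumps. Its values minimize $Q'_{\tau'}$ to within 2. By (A.10), $(\tau'-\tau)j_I\le\delta$. Using this with $s$ and with $\bar s$, we obtain

$$J(g_{\tau+2\delta})\le K\le J(g_{\tau-2\delta}).$$

Let $\tau'$ be the point of $[\tau-2\delta,\tau+2\delta]$ nearest to $\sigma/(1-p)$. The last display and Lemma A.1(iii)–(v) show that $h$ and $h_{(1-p)\tau',\beta}$ differ by at most 8 in their number of jumps. By (i), (ii) and (iv), $h$ then differs from $g_{\tau'}$ on a set of length $\lesssim\lambda^2/n$.

By (A.10), $g_{\tau'}$ differs from $s$ only at ranks with $|M_i|\le5\delta$. These lie in the window by (W3). All spacings are at most $\ell/n$ w.o.p., so it remains to count such ranks for each fixed half-integer $\tau$ in (A.9).

Follow the backward sums $0,\ y_{i-1},\ y_{i-1}+y_{i-2},\ldots$ until their range first equals $2\tau$. This takes at most $m$ steps. Suppose they stop at a maximum, and let $z$ be their minimum. In forward time, the recursion is then at $\tau$ at the position of this minimum and is not truncated afterwards. So $M_i^-=\tau+z$. By (W2), the backward sums stay at or above $z$ for $T_0$ steps after first reaching it. The case of stopping at a minimum is symmetric.

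By (A.11), each value of $M_i^-$ therefore has conditional probability $\lesssim1/\lambda$, apart from the negligible exceptional events. Since $M_i^-$ is a half-integer and is conditionally independent of $y_i+M_i^+$, the event $|M_i|\le5\delta$ has conditional probability $\lesssim\delta/\lambda$.

When the recursions are started at distance $m$, these events are conditionally independent along each residue class modulo $2m+1$. By Bernstein's inequality, their number is w.o.p. $\lesssim K\lambda\delta+m$. This gives the result. □

*Proof of Lemma 3.2.* Write $\lambda=\lambda_K$ and

$$\xi_v=\sum_{i\in\mathcal I_v}Y_if_*(X_i)\,\mathrm 1\{\hat h_K^{(v)}(X_i)\ne f_*(X_i)\}.$$

Then $\sum_v\xi_v=n(\mathrm{CV}(K)-L_n(f_*))$, and we must show that this sum is positive.

*The range $K\ge K_*(\log n)^{A_1}$.* Here $\lambda\le K(\log n)^{-A_1}$. Since $\gamma\ge1$, we also have $K\lambda\ge\sqrt n(\log n)^{A_1/2}$. By Lemma 2.1, Theorem 3.1 applies with $\Lambda\approx\lambda$ and $nd\lesssim K\lambda^2$. For large $A_1$, it shows that the leave-one-out error exceeds the empirical error of $f_*$ by $\gtrsim K\lambda/n$, w.o.p. The same holds for any fixed subsample of size at least $n/2$.

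To pass to $V$ folds, let $\mathcal G_v$ be generated by the examples in the first $v$ folds and the unordered set of the others. Then $\xi_v$ is $\mathcal G_v$-measurable. For $v\le\lceil V/2\rceil$, fix $i\in\mathcal I_v$ and consider the subsample consisting of $i$ and all examples outside fold $v$. Let $\zeta_j$ be the leave-one-out loss at $j$ in this subsample, minus the loss of $f_*$. Let $\bar\zeta$ be the average of $\zeta_j$ over $j\in\{i\}\cup\mathcal I_{v+1}\cup\cdots\cup\mathcal I_V$. By exchangeability,

$$\mathbf E(\xi_v\mid\mathcal G_{v-1})=n_v\,\mathbf E(\bar\zeta\mid\mathcal G_{v-1}).$$

Given the unordered subsample, $\bar\zeta$ is an average over a uniform random subset of size at least $n/5$. So w.o.p. it is within $C\sqrt{\ell/n}$ of the full average, and $\bar\zeta\gtrsim K\lambda/n$. Markov's inequality, applied to the conditional probability of failure, now gives $\mathbf E(\xi_v\mid\mathcal G_{v-1})\gtrsim n_vK\lambda/n$ w.o.p.

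By Hoeffding's inequality and Lemma 2.1, $|\xi_v|\lesssim\sqrt{n/V}+K\lambda/V$ w.o.p. After truncation, Azuma's inequality bounds the sum of the martingale differences by $\lesssim\sqrt n+K\lambda/\sqrt V$. For large $A_1$ and $A_0$, the sum of the $\xi_v$ over the first half of the folds is therefore positive w.o.p. Reversing the order of the folds treats the other half.

*The range $\sqrt V(\log n)^{A_2}\le K\le K_*(\log n)^{A_1}$.* Now $K\lesssim\lambda$. We use an inequality of Bousquet, Klochkov and Zhivotovskiy (2020), in the $L_q$ form of Yuan and Li (2023).

Let $Z_1,\ldots,Z_V$ be functions of independent $\omega_1,\ldots,\omega_V$, and let $q\ge2$. Suppose that $\mathbf E(Z_v\mid\omega_u,\,u\ne v)=0$ and $\|Z_v\|_q\le\alpha_1$. Suppose also that replacing any $\omega_u$, $u\ne v$, by an independent copy changes $Z_v$ by at most $\alpha_2$ in $L_q$. Then

$$\Big\|\sum_vZ_v\Big\|_q\le C\big(\sqrt{qV}\,\alpha_1+qV\alpha_2\log V\big).$$

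Take the folds as the $\omega_v$, with $Z_v=\xi_v-n_vR(\hat h_K^{(v)})$ and $q=2\log n$. Apply Lemma A.3 to the sample without fold $v$, before and after fold $u$ is replaced. It shows that the replacement changes $\hat h_K^{(v)}$ on a set of length $\lesssim K\lambda^2/(n\sqrt V)$, w.o.p. Bernstein's inequality on fold $v$, together with Lemma 2.1, gives

$$\alpha_1\lesssim\lambda\sqrt{K/V}+1,\qquad\alpha_2\lesssim\lambda\sqrt K\,V^{-3/4}+1 .$$

The exceptional events are negligible in $L_q$, because $ne^{-c\ell/q}\to0$. With probability at least $1-n^{-2}$, we conclude that

$$\Big|\sum_vZ_v\Big|\lesssim\lambda\sqrt K\,V^{1/4}+V\lesssim K\lambda(\log n)^{-A_2/2}.$$

On the other hand, $\sum_vn_vR(\hat h_K^{(v)})\gtrsim K\lambda$ by Lemma 2.1. The hidden powers do not depend on $A_2$. So choose $A_2$ large, take a union bound over $K$, and put $A=\max(A_1,A_2)$. □

*Proof of Theorem 2.1.* First let $V\ge(\log n)^{A_0}$. By (1.1) and Lemmas 2.1 and 3.1,

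$$\hat K\lambda_{\hat K}\gtrsim\Gamma_{\hat K}\gtrsim\kappa\lambda_\kappa ,$$

so $\hat K\gtrsim\kappa$. In particular $\hat K\ge\ell$ if $A_0$ is large. Lemmas 3.1 and 3.2 give $\hat K\lesssim\kappa$, and Lemma 2.1 gives the excess risk.

Now let $V<(\log n)^{A_0}$, so that $\kappa\approx1$. Bernstein's inequality on each fold shows that w.o.p., for all $K$,

$$\Big|n\big(\mathrm{CV}(K)-L_n(f_*)\big)-\sum_vn_vR(\hat h_K^{(v)})\Big|\lesssim\sqrt K\lambda_K .$$

So $n(\mathrm{CV}(K)-L_n(f_*))$ is $\lesssim\lambda_1$ at $K=1$. It is $\gtrsim K\lambda_K\ge\sqrt K\lambda_1$ once $K$ exceeds a large power of $\log n$. Hence $\hat K\lesssim1$ and $nR(\hat h_{\hat K})\lesssim\lambda_1$.

For the lower bound, the first $\lfloor\lambda_1^2\rfloor$ labels to the right of $a_0$ have conditional means at most $C/\lambda_1$, w.o.p. Their rescaled sums are dominated by a walk converging to Brownian motion with constant drift, whose minimum on $[0,1]$ is almost surely negative. Thus $\Gamma_{\hat K}\ge\Gamma_1\ge\lambda_1/\log n$ with probability tending to one. By (A.3), $n|D_{\hat K}|\gtrsim\lambda_1^2$, and so $nR(\hat h_{\hat K})\gtrsim\lambda_1$. □

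*Proof of Theorem 4.1.* We may take $n$ large. The class $\mathcal H_j$ has VC dimension $j+1$. The standard VC bound $\mathbf E\sup_{\mathcal H_j}|L_n-L|\le C\sqrt{j/n}$ and the bounded differences inequality give w.o.p., for all $j$,

$$\sup_{\mathcal H_j}|L_n-L|\le u_j:=C\sqrt{(j+\ell)/n},\qquad|L_n(f_*)-L(f_*)|\le u_1 .$$

Fix $K$ and distinguish three cases.

If $\hat K\le\max(2K,n^{1/3})$, then (1.1) gives $L(\hat h_{\hat K})\le\mathrm{CV}(K)+u_{\hat K}$.

If $\hat K$ is larger and $\Gamma_{\hat K}-\Gamma_{\lfloor\hat K/2\rfloor}\ge nu_{\hat K}$, then

$$L(\hat h_{\hat K})\le L_n(\hat h_{\lfloor\hat K/2\rfloor})\le L_n(\hat h_K)\le\mathrm{CV}(K).$$

In the remaining case, Theorem 3.1 applies to $\hat K$ with $d=1$ and $\Lambda=\lceil C'(n/\hat K)^{1/2}\rceil$. Since $\hat K>n^{1/3}$, its remainder is $\lesssim n^{3/4}\hat K^{-1/4}+n/\hat K\lesssim n^{2/3}$.

So in all cases, w.o.p.,

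$$L(\hat h_{\hat K})\le\mathrm{CV}(K)+C\sqrt{K/n}+(\log n)^Cn^{-1/3}.$$

Take expectations, and use $\mathbf E\,\mathrm{CV}(K)=\mathbf EL(\hat h_K^{(1)})\le\inf_{\mathcal H_K}L+C\sqrt{K/n}$. This proves (4.1).

For sharpness, take $G$ uniform and $\eta(x)=(2x-1)^\gamma$ with $\gamma$ odd. The minimum in (4.1) is then $L(f_*)+O(n^{-1/2})$. By Theorem 2.1, $\mathbf ER(\hat h_{\hat K})\gtrsim n^{-(\gamma+1)/(3\gamma+1)}$, and this exponent tends to $1/3$ as $\gamma\to\infty$. □
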